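# Multilinear Formulas Are Hard to Reconstruct if Goldreich's Generator Is Secure on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Kayal and Lokam showed how to reconstruct a *random* multilinear formula from blackbox access. We show that, under a cryptographic assumption, no polynomial time algorithm reconstructs *all* multilinear formulas. This holds over $\mathbb Q$ and over every finite field, even if the hidden formula has depth four and the algorithm may output an arbitrary arithmetic circuit. The assumption is that Goldreich's pseudorandom generator, with a suitable predicate of constant arity $d$ and stretch exponent linear in $d$, is secure on every sufficiently good expander.

The result follows from an unconditional theorem. For every $\varepsilon>0$ we construct such expanders, with $2^n$ edges, on which every output of the generator is the coefficient vector of a depth-4 multilinear formula of size $2^{\varepsilon n}$. Under the same assumption, we also rule out polynomial time reconstruction of depth-3 circuits over $\mathbb Q$, and we obtain a natural proofs barrier to $2^{\varepsilon n}$ lower bounds for multilinear formulas.

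## 1 Introduction

A reconstruction algorithm evaluates a hidden polynomial at points of its choice and must return a succinct description of it. We ask whether this can be done in polynomial time when the polynomial has a small multilinear formula. Gupta, Kayal and Lokam [GKL11] gave an algorithm for formulas drawn from a natural distribution. They expected some distributional assumption to be necessary, and pointed to the NP-hardness of tensor rank [Hås90].

That evidence concerns only the task of finding a *smallest* representation. The instances of [Hås90] are set-multilinear depth-3 formulas, and all such formulas can be reconstructed in polynomial time if the output may be a branching program [BBB+00, KS06]. So NP-hardness leaves open whether multilinear formulas can be learned.

Later algorithms handle other random or non-degenerate instances [GKQ13, GKS20], depth-4 multilinear circuits of bounded top fan-in [GKL12, BSV20], and sums of high powers [KST26]. Hardness results that allow arbitrary hypotheses are known for Boolean circuits with membership queries [Kha93], and for learning from random examples [KS09, DV21]. Neither kind applies here, because a reconstruction algorithm chooses its queries and can leave the Boolean cube.

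In this paper we give what is, to our knowledge, the first hardness result for reconstructing multilinear formulas that does not restrict the form of the output. We assume that Goldreich's generator [Gol00] is secure on all good expanders (Assumption 2.1). Then, for every $\varepsilon>0$, there are depth-4 multilinear formulas of size $2^{\varepsilon n}$ whose $2^n$ coefficients look like random bits to every algorithm running in time $2^{O(n)}$. No such algorithm can describe these polynomials in even half as many bits as the list of coefficients. Under the same assumption, polynomial time reconstruction is impossible for set-multilinear depth-4 formulas, although it is possible at depth three. Over $\mathbb Q$ it is also impossible for general depth-3 circuits and for sums of powers of low-degree polynomials.

A guiding theme of [GKL11] is that lower bound techniques should lead to learning algorithms. Partial derivative matrices give quasipolynomial lower bounds for multilinear formulas [Raz09], and bounds of $2^{n^{\Omega(1)}}$ at depth four [RY09]. Under our assumption, these techniques cannot be turned into a polynomial time learner. Our construction also limits the lower bounds themselves, in the sense of natural proofs [RR97]. Earlier barriers of this kind assume an algebraic pseudorandom object outright [AD08, FSV17, GKSS17] or concern a particular rank measure [Kus26]. Ours starts from a Boolean assumption and applies to bounds of the form $2^{\varepsilon n}$.

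The proof draws on three lines of work.

- Applebaum and Raykov [AR16] obtain pseudorandom functions by running Goldreich's generator on a succinct expander. Oliveira, Santhanam and Tell [OST19] connect such expanders to natural proofs against Boolean circuits. We follow their strategy.
- Our expander uses Siegel's connection between expansion and highly independent hashing [Sie04], developed further in [Tho13, CPT15], together with a row-and-column shuffle in the style of [AEL95]. We need a version in which only $O(n)$ bits pass between lookup tables.
- Three recent manuscripts give subexponential algorithms for contracting tensor networks. We know them only through their use by Sheshadri [She26, references 10, 21 and 30]. Theorem 5.1 is a formula version of that phenomenon and was prompted by it, so we claim no priority for it. We prove it in full, using the non-rigidity of Kronecker products [AW17, Alm21].

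Our results have three limitations. The assumption is stronger than security on a uniformly random hypergraph. We rule out polynomial time but not quasipolynomial time. Finally, our hard distribution is not the distribution of [GKL11].

## 2 Definitions and Main Result

Throughout, $\mathbb F$ is $\mathbb Q$ or a fixed finite field. As in [GKL11], the *size* of a formula is its number of leaves, and wires entering a $+$ gate carry constants. We allow unbounded fan-in. A **depth-4 multilinear formula** is an expression $\sum_i\prod_j g_{ij}$ in which, for each $i$, the $g_{ij}$ are multilinear polynomials on disjoint sets of variables, each written as a sum of monomials. To a function $F:\{0,1\}^n\to\{0,1\}$ we associate the polynomial
$$f_F=\sum_{a\in\{0,1\}^n}F(a)\,x_1^{a_1}\cdots x_n^{a_n}.$$

A **reconstruction algorithm** is a randomized algorithm that receives the number of variables, a size bound, and a blackbox for $f$. It *succeeds* if it outputs a division-free arithmetic circuit computing $f$. Time is measured in bit operations. Over a finite field, the queries and the output may use explicitly described finite extensions.

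**Goldreich's generator.** Let $\Gamma$ be a $d$-uniform hypergraph on $\lambda$ vertices, given as a list of edges $\Gamma(a)$. Each edge is an ordered tuple of $d$ distinct vertices. We call $\Gamma$ *$(k,\theta)$-expanding* if every $j\le k$ of its edges cover at least $\theta dj$ vertices. Given a predicate $P:\{0,1\}^d\to\{0,1\}$, the generator maps a seed $\sigma\in\{0,1\}^\lambda$ to
$$G_{\Gamma,P}(\sigma)=\big(P(\sigma|_{\Gamma(a)})\big)_a .$$

**Assumption 2.1.** *There are constants $\alpha,\eta\in(0,1)$ such that, for infinitely many $d$, some predicate $P:\{0,1\}^d\to\{0,1\}$ has the following property. Take any sequence of $(\lambda^{1-\eta},1-\eta)$-expanding $d$-uniform hypergraphs $\Gamma$ with $\lambda\to\infty$ vertices and at most $\lambda^{\alpha d}$ edges. Then Boolean circuits of size $\lambda^{O(1)}$ distinguish $G_{\Gamma,P}(\sigma)$, for uniform $\sigma$, from a uniform string with advantage $o(1)$.*

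This is a constant-locality, polynomial-security form of the expander-based assumptions in [AR16, AK19]. The usual candidate for $P$ is the XOR-MAJ predicate of [AL16]. Evidence comes from lower bounds against linear and algebraic attacks [AL16] and against sum-of-squares refutation [KMOW17]. Attacks on specially built expanders are known at quasipolynomial stretch [OST19]. We know of none in the regime of Assumption 2.1.

Our first theorem needs no assumption.

**Theorem 2.2.** *For all $\alpha,\eta,\varepsilon\in(0,1)$ there is a $d_0$ such that the following holds for every $d\ge d_0$ and all sufficiently large $n$. There is a $d$-uniform hypergraph $\Gamma$ on $\lambda$ vertices, with edges indexed by $\{0,1\}^n$, such that:*

1. *$2^n\le\lambda^{\alpha d}$, and $\Gamma$ is $(\lambda^{1-\eta},1-\eta)$-expanding.*
2. *For every predicate $P$ and every seed $\sigma$, the polynomial $f_F$ with $F=G_{\Gamma,P}(\sigma)$ has a depth-4 multilinear formula of size at most $2^{\varepsilon n}$. Its constants are integers of $O(n^2)$ bits, so it is valid over every field.*

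We now state the main result.

**Theorem 2.3.** *Suppose Assumption 2.1 holds, and let $\varepsilon>0$. There are distributions $\mathcal H_n$ on $n$-variate depth-4 multilinear formulas over $\mathbb F$, of size at most $2^{\varepsilon n}$, with the following property. Every reconstruction algorithm that runs in time $2^{O(n)}$ and outputs at most $2^{n-1}$ bits succeeds on $\mathcal H_n$ with probability $o(1)$.*

*In particular, no polynomial time algorithm reconstructs every depth-4 multilinear formula with probability $2/3$. This remains true for formulas whose size is at most the number of variables.*

In the next statement, $s$ bounds both the size and the number of variables.

**Corollary 2.4.** *Suppose Assumption 2.1 holds. For every $c$ there are constants $D$ and $b$ such that none of the following classes can be reconstructed with probability $2/3$ in time $O(s^c)$:*

1. *set-multilinear depth-4 formulas of degree $D$ over $\mathbb F$;*
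2. *linear combinations of $b$-th powers of polynomials of degree at most $D$ over $\mathbb Q$, each written as a sum of monomials;*
3. *depth-3 ($\Sigma\Pi\Sigma$) circuits over $\mathbb Q$, with size measured in wires.*

**Corollary 2.5.** *Suppose Assumption 2.1 holds. Let $\varepsilon,c>0$ and let $n$ be sufficiently large. Let $Q$ be a nonzero polynomial over $\mathbb F$ in $2^n$ variables, of degree at most $2^{cn}$, with an arithmetic circuit described by at most $2^{cn}$ bits. Then $Q$ is nonzero at the coefficient vector of some $n$-variate depth-4 multilinear formula of size at most $2^{\varepsilon n}$. If $\mathbb F$ is finite, this formula is over a finite extension of $\mathbb F$.*

## 3 Basic Idea and Approach

**Answering queries off the cube.** One could arithmetize a Boolean pseudorandom function gate by gate. The resulting formula would not be multilinear, and its values at non-Boolean points might reveal the key. We instead make the entire coefficient vector pseudorandom. A distinguisher that holds this vector can answer every query, and a reconstruction algorithm would let it compress the vector.

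**Why a sum of products can look random.** A sum of few products $A(Y)B(Z)$ has a partial derivative matrix of low rank for the partition $(Y,Z)$. The formulas of [GKL11] have the form $AB+CD$, where the two products use *different* partitions. We use many different partitions, so that no single matrix needs to have low rank.

**From lookup tables to formulas.** Consider a circuit of small lookup tables joined by $O(n)$ wires, and place the tables at the points of a hypercube of constant dimension. The matrix that matches the two ends of each wire is then the sum of a low-rank matrix and a matrix that joins only nearby points. The low-rank part is cheap to expand. In each term arising from the other part, some group of hypercube coordinates is crossed by few connections, and we cut that term along those coordinates. Different terms are cut in different places.

**An expander with few wires.** It remains to compute $a\mapsto\Gamma(a)$ by such a circuit. The number of wires must stay at most $Ln$, with $L$ fixed, while the tables become arbitrarily small. Simple tabulation [Tho13] fails this requirement, since each of its tables emits $\Omega(n)$ bits. We encode $a$ with an error-correcting code, hash each code symbol to many short strings, and concatenate one short string from each symbol. The distance of the code makes up for the strings that collide.

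## 4 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\mathrm H$ is the binary entropy function. We use the standard bounds $\sum_{i\le pm}\binom mi\le2^{\mathrm H(p)m}$ for $p\le1/2$, and $\binom mt\le(3m/t)^t$.

A map $\Gamma:U\to\Sigma^d$ defines a $d$-uniform hypergraph on $[d]\times\Sigma$. In it, a set $S\subseteq U$ covers $\sum_j|\Gamma_j(S)|$ vertices. A random map is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent and uniform.

**Lemma 4.1** (Hoeffding). *At most $2\exp(-2t^2/h)\,2^h$ points of $\{0,1\}^h$ have Hamming weight differing from $h/2$ by more than $t$.*

**Lemma 4.2** (DeMillo–Lipton–Schwartz–Zippel). *A nonzero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/|S|$ at a point whose coordinates are independent and uniform in a finite set $S$.*

**Lemma 4.3** ([GKKS16]). *Let $f$ be a $\nu$-variate polynomial over $\mathbb Q$ of degree $\Delta\le\nu$ with an algebraic branching program of size $s$. Then $f$ has a $\Sigma\Pi\Sigma$ circuit over $\mathbb Q$ of size $2^{O(\sqrt{\Delta\log\nu\log s})}$.*

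The next lemma is the usual union bound for expanders. Its proof is in Appendix A.1.

**Lemma 4.4.** *Let $\Gamma:U\to\Sigma^d$ be $k$-wise independent, with $k\le|\Sigma|$. If $\xi=|U|\,2^d\,(k/|\Sigma|)^{\eta d}$ is less than $1/2$, then $\Gamma$ is $(k,1-\eta)$-expanding with probability at least $1-2\xi$.*

## 5 Pseudorandom Multilinear Formulas

### 5.1 Splitting a Table Circuit

A **table circuit** is a directed acyclic multigraph whose vertices are *gates* and whose edges are *wires*. Each wire carries one bit from one gate to another. Each input bit enters exactly one gate, and each output bit leaves one gate. A gate computes its outgoing bits as an arbitrary function of its incoming bits. Its *degree* is the total number of bits entering and leaving it.

**Theorem 5.1** (Splitting). *For every integer $L\ge1$ and every $\varepsilon>0$ there are $\delta>0$ and $b$ such that the following holds for all sufficiently large $n$. Let $F:\{0,1\}^n\to\{0,1\}$ be computed by a table circuit with at most $Ln$ wires and all degrees at most $\delta n$. Then*
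$$F(a)=\sum_{i=1}^{T}\ \prod_{j=1}^{b}g_{ij}(a|_{X_{ij}}),\qquad T\le2^{\varepsilon n}.\tag{1}$$
*For each $i$, the sets $X_{i1},\dots,X_{ib}$, some possibly empty, partition $[n]$ and have size at most $\varepsilon n$. Input bits entering the same gate lie in the same set. The values of the $g_{ij}$ are integers of $O(n^2)$ bits.*

Appendix B contains the proof.

### 5.2 Highly Independent Hashing with Few Wires

**Theorem 5.2.** *Let $A\ge1$ be an integer and let $D$ be a positive multiple of $16$. Let $n=D^2t$ with $t$ a sufficiently large integer, and put $k=2^{128t}$. There is a distribution on table circuits with $n$ inputs and $An$ outputs that computes a $k$-wise independent map. Each circuit has $(260+2A)n$ wires and all degrees at most $(260+3A)n/D$. The inputs enter $D$ gates, $n/D$ bits to each.*

Note that the number of wires does not depend on $D$.

Fix a $(k,15/16)$-expanding map
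$$E:\{0,1\}^{4Dt}\to(\{0,1\}^{256t})^D.$$
It exists by Lemma 4.4 applied to a uniformly random map, since $\xi=2^{4Dt}\,2^D\,2^{-8Dt}<1/2$. The circuit has four layers of $D$ gates each.

**Construction** `HASH`$(a)$:

**Step 1** *Encode.* Cut $a$ into $D$ slices of $Dt$ bits. Gate $i$ reads slice $i$ as a polynomial of degree less than $D/4$ over $\mathrm{GF}(2^{4t})$. It evaluates this polynomial at $D$ fixed distinct points and sends the $u$-th value to gate $u$ of the next layer. Let $\mathrm{row}_u(a)\in\{0,1\}^{4Dt}$ be the string that gate $u$ receives.

**Step 2** *Expand.* Gate $u$ computes $E(\mathrm{row}_u(a))$ and sends its $v$-th coordinate to gate $v$ of the next layer. That gate receives
$$\mathrm{col}_v(a)=\big(E_v(\mathrm{row}_1(a)),\dots,E_v(\mathrm{row}_D(a))\big).$$

**Step 3** *Look up.* Gate $v$ holds a uniformly random table $T_v$ with values in $\mathrm{GF}(2^{2At})^D$, independent of the other tables. It sends the $i$-th coordinate of $T_v(\mathrm{col}_v(a))$ to gate $i$ of the last layer.

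**Step 4** *Mix.* Gate $i$ multiplies the vector it receives by a fixed $(D/2)\times D$ Vandermonde matrix with distinct nodes, and outputs the result.

Steps 1, 2 and 3 use $4n$, $256n$ and $2An$ wires, and Step 4 outputs $An$ bits. These bits are divided evenly among the gates of each layer, which gives the degree bound. Independence rests on the following lemma, proved in Appendix A.2.

**Lemma 5.3.** *Every nonempty $S\subseteq\{0,1\}^n$ with $|S|\le k$ contains an element $a$ such that, for at least $D/2$ indices $v$, no other $a'\in S$ has $\mathrm{col}_v(a')=\mathrm{col}_v(a)$.*

*Proof of Theorem 5.2.* We show by induction on $|S|\le k$ that the outputs on $S$ are independent and uniform. Take $a$ from Lemma 5.3, and let $V$ consist of exactly $D/2$ of the indices that the lemma provides. Fix all table entries except $T_v(\mathrm{col}_v(a))$ for $v\in V$. This fixes the outputs on $S\setminus\{a\}$.

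The columns of the Vandermonde matrix indexed by $V$ form an invertible matrix. So the output on $a$ is a bijective affine function of the entries that remain free. It is therefore uniform and independent of the outputs on $S\setminus\{a\}$, to which the induction hypothesis applies. ∎

### 5.3 Proof of Theorem 2.2

Choose the constants in the following order.

- Let $A_0=\lceil\max(1/\alpha,\,2/\eta^2)\rceil$, $A=A_0+1$ and $L=2(260+3A)+1$.
- Take $\delta$ and $b$ from Theorem 5.1 with parameters $L$ and $\varepsilon/3$.
- Let $D$ be a multiple of $16$ with $L/D\le\min(\delta,\varepsilon)$.
- Let $d_0$ satisfy $A_0/d_0<\min(\delta,1/D^2)$.

Fix $d\ge d_0$ and let $n$ be large.

**The hypergraph.** Let $n'\le2n$ be the least multiple of $D^2$ that is at least $n$. Take the random circuit of Theorem 5.2 with $n'$ inputs, and fix the last $n'-n$ inputs to zero. Put $\ell=\lceil A_0n/d\rceil$, so that $d\ell\le An'$. Keeping the first $d\ell$ outputs gives a random map
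$$\Gamma:\{0,1\}^n\to(\{0,1\}^\ell)^d.$$
This is a hypergraph on $\lambda=d2^\ell$ vertices, and $\lambda^{\alpha d}\ge2^{\alpha A_0n}\ge2^n$.

Since $A_0/d<1/D^2$, we have $\lambda\le2^{n/D^2}$, so $\Gamma$ is $\lambda$-wise independent. Apply Lemma 4.4 with $k=\lfloor\lambda^{1-\eta}\rfloor$. Here $k/2^\ell\le d\,2^{-\eta\ell}\le1$, and
$$\xi\le2^n(2d)^d\,2^{-\eta^2d\ell}\le(2d)^d\,2^{-n}.$$
Hence some outcome $\Gamma$ is $(\lambda^{1-\eta},1-\eta)$-expanding. Fix that outcome. This proves part 1.

**The formula.** Given $P$ and $\sigma$, add $d+1$ gates to the circuit. For $j\in[d]$, the $j$-th new gate reads the $\ell$ bits $\Gamma_j(a)$ and emits the seed bit at the vertex $(j,\Gamma_j(a))$. The last gate applies $P$ to these $d$ bits. The new circuit computes $F=G_{\Gamma,P}(\sigma)$.

It has at most $(260+3A)n'+d\le Ln$ wires. Its degrees are at most $\max(Ln/D,\ \ell+1,\ d+1)\le\delta n$. Theorem 5.1 therefore gives a representation (1), and so
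$$f_F=\sum_{i=1}^T\ \prod_{j=1}^b\ \Big(\sum_{a\in\{0,1\}^{X_{ij}}}g_{ij}(a)\prod_{m\in X_{ij}}x_m^{a_m}\Big).$$
This is a depth-4 multilinear formula with at most $2^{\varepsilon n/3}\cdot b\cdot2^{\varepsilon n/3}\cdot n\le2^{\varepsilon n}$ leaves. ∎

### 5.4 Hardness of Reconstruction

*Proof of Theorem 2.3.* We may assume $\varepsilon<1$. Take $\alpha$ and $\eta$ from Assumption 2.1, and $d_0$ from Theorem 2.2. Fix some $d\ge d_0$ and $P$ for which the assumption holds, and let $\Gamma$ be the hypergraph of Theorem 2.2. Let $\mathcal H_n$ be the distribution of the formula for $f_F$, where $F=G_{\Gamma,P}(\sigma)$ and $\sigma$ is uniform. Write $N=2^n$.

We first define a deterministic decoder. Given a circuit of at most $N/2$ bits, it evaluates the circuit on $\{0,1\}^n$ and interpolates a multilinear polynomial through these values. It returns the coefficient vector if all the coefficients are $0$ or $1$, and fails otherwise. Over $\mathbb Q$ it works modulo the least prime that divides no denominator in the circuit, a prime of magnitude $N^{O(1)}$. The decoder runs in time $N^{O(1)}$, and it returns $F$ whenever the circuit computes $f_F$.

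Let $\mathcal A$ be a reconstruction algorithm as in the statement. Consider the following test on an arbitrary string $F\in\{0,1\}^N$.

1. Run $\mathcal A$, answering each query by summing the terms of $f_F$.
2. Reject if $\mathcal A$ exceeds its time bound or outputs more than $N/2$ bits.
3. Accept if the decoder maps the output of $\mathcal A$ to $F$, and reject otherwise.

The test runs in time $N^{O(1)}\le\lambda^{O(1)}$. The decoder has fewer than $2^{N/2+1}$ possible inputs, so the test accepts a uniform string with probability at most $2^{1-N/2}$. It accepts $G_{\Gamma,P}(\sigma)$ with probability at least the success probability of $\mathcal A$ on $\mathcal H_n$. Fixing the coins of the test to maximize its advantage gives a Boolean circuit of size $\lambda^{O(1)}$. By Assumption 2.1, the success probability is $o(1)$.

For the last part of the theorem, suppose an algorithm reconstructs formulas with $s$ variables and size at most $s$ in time $O(s^c)$, where $c\ge1$. Take $\varepsilon=1/(2c)$ and $s=\lceil2^{\varepsilon n}\rceil$. Pad the formulas of $\mathcal H_n$ with unused variables, and set these variables to zero in the output. The running time, and hence the output length, is $O(2^{n/2})$. This contradicts what we just proved. ∎

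*Proof of Corollary 2.4.* Keep the same $\Gamma$ and $P$. The first layer of `HASH` partitions $[n]$ into slices $S_1,\dots,S_D$, each of size at most $2n/D$. Introduce a variable $Y_{i,u}$ for each $i\in[D]$ and $u\in\{0,1\}^{S_i}$, and put
$$f^*_F=\sum_{a\in\{0,1\}^n}F(a)\prod_{i=1}^DY_{i,\,a|_{S_i}}.$$
The number $\nu$ of variables is at most $D\,2^{2n/D}$. For large $n$ we thus have $\nu\le2^{\varepsilon n}$ and $D\log\nu\le3n$.

Each $X_{ij}$ in (1) is a union of slices. So $f_F^*$ has a set-multilinear depth-4 formula of degree $D$ and size at most $2^{\varepsilon n}$, whose top products have $b$ factors. The identity
$$g_1\cdots g_b=\frac1{b!}\sum_{J\subseteq[b]}(-1)^{b-|J|}\Big(\sum_{j\in J}g_j\Big)^b$$
places $f_F^*$ in the second class, with size $O(2^{\varepsilon n})$. A formula can be converted to a branching program of linear size. So Lemma 4.3 places $f_F^*$ in the third class, with size $2^{O(\sqrt\varepsilon\,n)}$, where the implied constant is absolute.

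For $\varepsilon$ small enough in terms of $c$, an algorithm with running time $O(s^c)$ for any of these classes outputs at most $2^{n-1}$ bits. The test in the previous proof then applies with $f_F^*$ in place of $f_F$. The decoder recovers $F(a)$ by setting each $Y_{i,a|_{S_i}}$ to $1$ and all other variables to $0$. ∎

*Proof of Corollary 2.5.* We may assume $\varepsilon<1$. Suppose that for infinitely many $n$ some such $Q$ vanishes on all the formulas in question. Let $t=2^u$ be the least power of two that is at least $cn+2$. Choose $\theta_1,\dots,\theta_t$ with distinct subset sums: powers of two over $\mathbb Q$, or a basis of the degree-$t$ extension over a finite field.

Given $F:\{0,1\}^{n+u}\to\{0,1\}$, let $F_1,\dots,F_t$ be the functions obtained by fixing its last $u$ bits, and put $g=\sum_i\theta_if_{F_i}$. Our test accepts $F$ if $Q$ is nonzero at the coefficient vector of $g$.

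If $F$ is uniform, the coefficients of $g$ are independent and uniform in a set of size $2^t\ge4\deg Q$. By Lemma 4.2, the test accepts with probability at least $3/4$.

Now let $F=G_{\Gamma,P}(\sigma)$, with $\Gamma$ and $P$ chosen as in the proof of Theorem 2.3 for parameters $\varepsilon/2$ and $n+u$. Each $f_{F_i}$ is the coefficient in $f_F$ of a monomial in the last $u$ variables. In a depth-4 multilinear formula, this coefficient can be extracted factor by factor without increasing the size. So $g$ has such a formula of size at most $t\,2^{\varepsilon(n+u)/2}\le2^{\varepsilon n}$, and the test rejects.

Over a finite field the test takes time $2^{O(n)}$. Over $\mathbb Q$ we evaluate the circuit for $Q$ modulo a random prime of $2^{O(n)}$ bits, rejecting if the prime divides a denominator. This never accepts a zero value, and it misses a nonzero value with probability at most $1/4$. In both cases the advantage is at least $1/2$, contradicting Assumption 2.1. ∎

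**Remark.** None of these tests looks at $\Gamma$ or $P$, and part 2 of Theorem 2.2 holds for every outcome of `HASH`. So it suffices to assume security on average over the random hypergraph of Section 5.3, even with the hypergraph kept secret. For any constant $C$, taking $d_0$ large enough makes every $\lambda^C$ of its edges independent and uniform.

## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 4.4

Fix $S\subseteq U$ with $|S|=j\le k$. Reveal the $dj$ independent symbols $\Gamma_i(a)$, for $a\in S$ and $i\in[d]$, one at a time. Call a symbol a *repeat* if it equals an earlier symbol in the same coordinate. Given the past, each symbol is a repeat with probability at most $k/|\Sigma|$.

The set $S$ covers fewer than $(1-\eta)dj$ vertices only if there are more than $\eta dj$ repeats. By a union bound over the set of repeats, this has probability at most $2^{dj}(k/|\Sigma|)^{\eta dj}$. There are at most $|U|^j$ sets of size $j$. So the total failure probability is at most $\sum_{j\ge1}\xi^j\le2\xi$. ∎

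### A.2 Proof of Lemma 5.3

For $u\in[D]$, let $Z_u=\{\mathrm{row}_u(a):a\in S\}$. Since $|Z_u|\le k$, every subset $Z\subseteq Z_u$ covers at least $\frac{15}{16}D|Z|$ vertices of $E$. By Hall's theorem, we can assign to each $z\in Z_u$ exactly $15D/16$ of its vertices $(v,E_v(z))$, so that no vertex is assigned to two elements of $Z_u$.

Say that $a\in S$ *owns* $(u,v)$ if, in the assignment for $Z_u$, the string $\mathrm{row}_u(a)$ receives its vertex in coordinate $v$. By construction,
$$a,a'\text{ both own }(u,v)\ \text{ and }\ \mathrm{row}_u(a)\ne\mathrm{row}_u(a')\quad\Longrightarrow\quad\mathrm{col}_v(a)\ne\mathrm{col}_v(a').\tag{2}$$

Call $v$ *good* for $a$ if $a$ owns $(u,v)$ for at least $3D/4$ values of $u$. Each $a$ fails to own exactly $D^2/16$ pairs. So at least $3D/4$ indices $v$ are good for $a$.

Suppose $v$ is good for two distinct elements $a,a'\in S$. They both own $(u,v)$ for at least $D/2$ values of $u$. They also differ in some slice, and distinct polynomials of degree less than $D/4$ agree at fewer than $D/4$ points. So $\mathrm{row}_u(a)=\mathrm{row}_u(a')$ for fewer than $D/4$ values of $u$. Hence (2) applies for some $u$, and $\mathrm{col}_v(a)\ne\mathrm{col}_v(a')$. It follows that
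$$\sum_v|\mathrm{col}_v(S)|\ \ge\ \#\{(a,v):v\text{ is good for }a\}\ \ge\ \tfrac34D|S|.$$

Among the pairs $(v,y)$ with $y\in\mathrm{col}_v(S)$, let $m$ be the number attained by exactly one element of $S$. All the others are attained at least twice, so
$$D|S|\ge m+2\Big(\sum_v|\mathrm{col}_v(S)|-m\Big)\ge\tfrac32D|S|-m.$$
Thus $m\ge D|S|/2$, and some $a\in S$ accounts for at least $D/2$ of these pairs. ∎

## B Proof of the Splitting Theorem

Put $M=Ln$. Choose an integer $r\ge1$ with $2/2^r\le\varepsilon$, and let $b=2^r$. Choose $0<\gamma\le1/(2r)$ so small that
$$2\,\mathrm H(\gamma r)+4\gamma b\,\log\Big(3+\frac{3}{2\gamma b}\Big)\le\frac{\varepsilon}{2L}.\tag{3}$$
Let $h$ be a multiple of $r$ with $8\exp(-\gamma^2h/18)\le\gamma$. Put $K=2^h$ and $\delta=1/(4K^6)$. Apart from $M$, all these quantities depend only on $L$ and $\varepsilon$.

A *point* is an element of $\{0,1\}^h$, and $\mathrm{dist}$ denotes Hamming distance. An *outer product* is a matrix $uv^{\mathsf T}$ with $u$ and $v$ integer vectors.

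### B.1 Translations of the Hypercube

For a point $w$, let $\tau_w$ be the $K\times K$ matrix whose $(p,q)$ entry is $1$ if $q=p\oplus w$, and $0$ otherwise.

**Lemma B.1.** *We can write $\tau_w=B_w+R_w$ over $\mathbb Z$, where $B_w(p,q)=0$ whenever $\mathrm{dist}(p,q)>\gamma h$, and $R_w$ is a sum of at most $\gamma K$ outer products.*

*Proof.* The matrix $\tau_w$ is a Kronecker product of $h$ matrices, each equal to the identity or to
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}-1&1\\0&1\end{pmatrix}.$$
Hence $\tau_w=U_1U_2U_3$. Here $U_1$ and $U_3$ are Kronecker products of upper triangular matrices, and $U_2$ is a Kronecker product of lower triangular matrices. So $U_i(p,q)\ne0$ only if $p$ and $q$ are comparable coordinatewise. The distance between comparable points is the difference of their weights.

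Let $\Pi$ be the diagonal projection onto the points whose weight is within $\gamma h/6$ of $h/2$, and let $\bar\Pi=I-\Pi$. Each $\Pi U_i\Pi$ is supported on pairs at distance at most $\gamma h/3$. Therefore
$$B_w=\Pi U_1\Pi U_2\Pi U_3\Pi$$
is supported on pairs at distance at most $\gamma h$. Moreover,
$$\tau_w-B_w=\bar\Pi U_1U_2U_3+\Pi U_1\bar\Pi U_2U_3+\Pi U_1\Pi U_2\bar\Pi U_3+\Pi U_1\Pi U_2\Pi U_3\bar\Pi .$$
Each of the four terms is a sum of $\operatorname{rank}\bar\Pi$ outer products. By Lemma 4.1,
$$4\operatorname{rank}\bar\Pi\le8\exp(-\gamma^2h/18)K\le\gamma K.\qquad∎$$

### B.2 Placing the Gates

**Lemma B.2.** *The gates can be placed at points so that at most $2n/K$ input bits enter each point, and at most $2M/K^2$ wires run from $p$ to $q$ for each pair of points $p,q$, equal or not.*

*Proof.* Place the gates independently and uniformly. The number of wires from $p$ to $q$ has mean at most $M/K^2$. Wires with no common gate contribute independently, and each wire shares a gate with at most $2\delta n$ wires. So the variance is at most $2\delta nM\le2\delta M^2$. By Chebyshev's inequality, the count exceeds $2M/K^2$ with probability at most $2\delta K^4$.

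Similarly, the number of input bits entering $p$ has mean $n/K$ and variance at most $\delta n^2$. It exceeds $2n/K$ with probability at most $\delta K^2$. The total failure probability is at most $2\delta K^6+\delta K^3<1$. ∎

Fix such a placement. Let wire $e$ run from the point $p_e$ to the point $q_e$. From now on, $I$ is the identity matrix indexed by the wires.

**Lemma B.3.** *We can write $I=B+R$ over $\mathbb Z$, where $B(e,e')=0$ whenever $\mathrm{dist}(p_e,q_{e'})>\gamma h$, and $R=\sum_{i=1}^{\rho}u_iv_i^{\mathsf T}$ with $\rho\le2\gamma M$. The entries of $B$, $u_i$ and $v_i$ are integers bounded in terms of $h$ alone.*

*Proof.* For each pair $(p,q)$, number the wires from $p$ to $q$ starting from $1$. Define the *class* of a wire $e$ to be the pair consisting of $p_e\oplus q_e$ and its number. There are at most $K\cdot2M/K^2=2M/K$ classes.

Let $e$ and $e'$ belong to the same class, with $p_e\oplus q_e=w$. Then $q_{e'}=p_e\oplus w$ holds exactly when $p_{e'}=p_e$, that is, exactly when $e'=e$. So $I(e,e')=\tau_w(p_e,q_{e'})$. For such pairs put
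$$B(e,e')=B_w(p_e,q_{e'}),\qquad R(e,e')=R_w(p_e,q_{e'}).$$
Let both matrices vanish on pairs from different classes. By Lemma B.1, each class contributes at most $\gamma K$ outer products to $R$. ∎

### B.3 The Algebra of Wires

Give each wire $e$ two variables: $y_e$, which *lives at* $p_e$, and $z_e$, which *lives at* $q_e$. We work in the commutative ring
$$\mathcal R=\mathbb Z[y_e,z_e]/(y_e^2,z_e^2),$$
where $e$ ranges over the wires. Its basis consists of the squarefree monomials in at most $2M$ variables. For an integer matrix $C$ indexed by the wires, put
$$W(C)=\prod_{e,e'}\big(1+C(e,e')\,y_ez_{e'}\big).$$
Since $(y_ez_{e'})^2=0$, we have $W(C+C')=W(C)W(C')$. In particular, $W(I)=W(B)W(R)$.

For $a\in\{0,1\}^n$, define a linear map $\phi_a:\mathcal R\to\mathbb Z$ on monomials by
$$\phi_a(y^\beta z^{\beta'})=\prod_{\text{gates }g}\chi_g .$$
To define $\chi_g$, feed $g$ its own bits of $a$, and the bit $\beta'_e$ on each incoming wire $e$. Set $\chi_g=1$ if $g$ then puts $\beta_e$ on each outgoing wire $e$ and, if $g$ is the output gate, outputs $1$. Otherwise set $\chi_g=0$.

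We have $W(I)=\sum_\beta y^\beta z^\beta$. The circuit is acyclic, so exactly one assignment $\beta$ to the wires is consistent with all the tables. Therefore
$$F(a)=\phi_a(W(I)).\tag{4}$$

Divide the $h$ coordinates into $h/r$ groups of size $r$. The values of the coordinates in group $j$ partition the points into $b$ *cells* of $K/b$ points each. Call an element of $\mathcal R$ *$j$-split* if it is a product $\prod_c\omega_c$ over these cells, where $\omega_c$ uses only variables living in cell $c$. Integer multiples of monomials are $j$-split, and so are products of $j$-split elements.

Let $X_c$ be the set of input bits entering cell $c$. By Lemma B.2, $|X_c|\le2n/b\le\varepsilon n$. Each factor $\chi_g$ depends only on the input bits of $g$ and on the exponents of variables living at the point of $g$. By multilinearity in the $\omega_c$, it follows that
$$\phi_a\Big(\prod_c\omega_c\Big)=\prod_cg_c(a|_{X_c}).\tag{5}$$
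Here $g_c(a|_{X_c})$ is the image of $\omega_c$ under the map defined like $\phi_a$, using only the gates in cell $c$.

By (4) and (5), it suffices to write $W(I)$ as a sum of at most $2^{\varepsilon n}$ elements, each $j$-split for some $j$.

**Lemma B.4.** *$W(B)$ is a sum of at most $(M+1)^{K^2}\,2^{2\mathrm H(\gamma r)M}$ elements, each $j$-split for some $j$.*

*Proof.* Let $B_{pq}$ keep the entries $B(e,e')$ with $p_e=p$ and $q_{e'}=q$, and set all other entries to zero. Let $W_k(B_{pq})$ be the part of $W(B_{pq})$ of degree $2k$. Then
$$W(B)=\sum_{(k_{pq})}\ \prod_{p,q}W_{k_{pq}}(B_{pq}).$$
A nonzero summand has $\sum k_{pq}\le M$, so there are at most $(M+1)^{K^2}$ of them. It also has $k_{pq}=0$ whenever $\mathrm{dist}(p,q)>\gamma h$.

Fix a nonzero summand. Let $\kappa_j$ be the sum of $k_{pq}$ over the pairs $p,q$ that differ in group $j$. Points at distance at most $\gamma h$ differ in at most $\gamma h$ groups, so $\sum_j\kappa_j\le\gamma hM$. There are $h/r$ groups, so some $j$ has $\kappa_j\le\gamma rM$.

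For this $j$, the product of the factors with $p$ and $q$ in the same cell is $j$-split. The product of the remaining factors is homogeneous of degree $2\kappa_j\le2\gamma rM$ in at most $2M$ variables. It therefore has at most $2^{2\mathrm H(\gamma r)M}$ monomials. Expanding it writes the summand as a sum of at most that many $j$-split elements. ∎

**Lemma B.5.** *For every $j$, $W(R)$ is a sum of at most $\big(3+\frac3{2\gamma b}\big)^{4\gamma bM}$ elements that are $j$-split.*

*Proof.* For a vector $u$, let $\mathrm{Sym}_k(uy)$ be the $k$-th elementary symmetric polynomial in the elements $u(e)y_e$. Define $\mathrm{Sym}_k(vz)$ in the same way. The nonzero terms of $W(uv^{\mathsf T})$ correspond to partial matchings between the $y$ variables and the $z$ variables. Two sets of size $k$ can be matched in $k!$ ways, so
$$W(uv^{\mathsf T})=\sum_kk!\ \mathrm{Sym}_k(uy)\ \mathrm{Sym}_k(vz).$$
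Separating the variables by the cells of group $j$ gives
$$\mathrm{Sym}_k(uy)=\sum_{k_1+\dots+k_b=k}\ \prod_c\mathrm{Sym}_{k_c}(uy|_c),$$
and likewise for $vz$. Hence $W(R)=\prod_iW(u_iv_i^{\mathsf T})$ is an integer linear combination of the $j$-split elements
$$\prod_{i=1}^\rho\ \prod_c\ \mathrm{Sym}_{k_{ic}}(u_iy|_c)\ \mathrm{Sym}_{l_{ic}}(v_iz|_c).$$

Such an element is indexed by $t=2\rho b\le4\gamma bM$ nonnegative integers, and it vanishes if their sum exceeds $2M$. If $t=0$ there is one element. Otherwise the number of nonzero elements is at most
$$\binom{2M+t}{t}\le\Big(3+\frac{6M}t\Big)^t.$$
The right side increases with $t$, and substituting $t=4\gamma bM$ gives the claim. ∎

### B.4 Proof of Theorem 5.1

Expand $W(B)$ by Lemma B.4. Multiply each $j$-split summand by the expansion of $W(R)$ from Lemma B.5 for the same $j$. By (3), this writes $W(I)=W(B)W(R)$ as a sum of at most
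$$(M+1)^{K^2}\,2^{\varepsilon M/(2L)}=(Ln+1)^{K^2}\,2^{\varepsilon n/2}\le2^{\varepsilon n}$$
split elements, for large $n$. Equations (4) and (5) now give (1). Input bits entering the same gate lie in the same cell, as required.

It remains to bound the constants. Let $\|\omega\|$ be the sum of the absolute values of the coefficients of $\omega$. This norm is submultiplicative, and the values of $g_c$ in (5) are at most $\|\omega_c\|$ in absolute value. Each $\omega_c$ is a product of factors of the following kinds:

- at most $K^2$ factors $W_k(B_{pq})$, each of norm $2^{O(M^2)}$;
- one monomial, with a coefficient of absolute value $2^{O(M^2)}$;
- at most $2\rho=O(M)$ elementary symmetric polynomials, each of norm $2^{O(M)}$;
- a product of factorials that is at most $M!$.

Thus $\|\omega_c\|\le2^{O(n^2)}$, which completes the proof. ∎
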